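# The Minimax Error-Runtime Trade-off under I.I.D. Delays: When Stragglers Make Local Updates Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD loses time to slow gradient computations and to communication. Wang and Joshi modeled both as random delays and observed that local updates soften the effect of stragglers. We determine how far this effect can be pushed. For smooth non-convex objectives with bounded gradient variance, and for arbitrary i.i.d. positive delays, we find the minimax wall-clock time of $m$ workers up to absolute constants, over all randomized protocols. We assume a common data distribution, known delay distributions, delays independent of the samples, and computations that cannot be aborted.

For constant delays, the better of mini-batch SGD and a single worker is known to be nearly optimal. For random delays this fails, and it can be much faster to race workers through local updates and keep the winner's model. Let $\rho\ge2$ bound the normalized second moment of the computation time, and let $\kappa\asymp1+\sigma^2/\epsilon$ measure the gradient noise. In long runs, the largest speed-up over all protocols that either make no local updates or keep the workers in lock-step is $\Theta\big(1+\frac{\rho}{\kappa}\log(1+\frac{m\kappa}{\rho})\big)$. This reaches $\Theta(m)$. The lock-step class contains periodic averaging with any adaptive communication period.

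## 1 Introduction

The speed of distributed training depends on the progress made by each iteration and on the time each iteration takes. On shared hardware that time is random, so an algorithm should be judged by its error at a given wall-clock time.

**Straggler Mitigation by Periodic Averaging.** Wang and Joshi (2019) study periodic-averaging SGD (PASGD) with i.i.d. computation times $Y$ and a broadcast delay $D$. Each of $m$ workers takes $\tau$ local steps, and the models are then averaged. The expected runtime per iteration is $\mathbb E[\overline Y_{m:m}]+\mathbb E[D]/\tau$, where $\overline Y_{m:m}$ is the largest of $m$ averages of $\tau$ computation times. Increasing $\tau$ reduces both terms, and their method AdaComm adapts $\tau$ during training. This runtime never falls below $\mathbb E[Y]$, however. Their analysis leaves open what the best protocol can achieve under the same delays.

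**Local Updates under Constant Delays.** When all workers have the same constant speed, combining local updates with communication gains little in the worst case. For smooth convex objectives, Woodworth et al. (2021) show that the better of accelerated mini-batch SGD and accelerated single-machine SGD is optimal up to logarithmic factors. For non-convex objectives, Tyurin and Richtárik (2024) prove a lower bound for zero-respecting algorithms that gives the analogous conclusion up to a factor $\log m$. Fradin et al. (2025) compare local SGD with these two extremes in wall-clock time.

**Need for Lower Bounds under Random Delays.** Dutta et al. (2018) and Maranjyan et al. (2025) analyze particular methods under random computation times. Tyurin (2025a) gives tight bounds for time-varying speeds when communication is free. The closest work is that of Begunov and Tyurin (2026). They prove a lower bound for zero-respecting algorithms with sub-exponential times, under a condition that makes the fluctuations small. They conclude that synchronous methods are nearly optimal there, also with communication costs, and they name large variance as a limitation. We know of no tight bound for general delay distributions with a communication cost.

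**Main Contributions.** All results are for the model of Section 2, in which computations cannot be aborted and a broadcast need not wait for stragglers.

1. We determine the minimax runtime up to absolute constants, at constant success probability, whenever $L\Delta/\epsilon$ exceeds an absolute constant (Theorem 1). No moment assumption on the delays is needed.
2. We attain it with two protocols that use the delay distributions: mini-batch SGD with a deadline, and a race between local SGD runs (Section 4).
3. For delays with finite means and long runs, we compute the speed-up of the optimum over all mini-batch and lock-step protocols (Theorem 2). We also find its largest value under a second-moment bound (Theorem 3). It can be of order $m$. For the exponential delays illustrated by Wang and Joshi, with small gradient noise, it is of order $\log m/\log\log m$.

Our lower bound builds on the chain functions of Carmon et al. (2020), including their use of a saturating map with a quadratic regularizer. Hiding the next link behind gradient noise is due to Arjevani et al. (2023), and counting links per round follows Woodworth et al. (2021). Tyurin (2025b) makes progress depend on several coordinates, and Balkanski and Singer (2018) hide random blocks by concentration. Our protocols draw on backup workers (Chen et al., 2016), straggler-tolerant local SGD (Zhu et al., 2022) and "go with the winners" algorithms (Aldous and Vazirani, 1994).

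## 2 Problem Framework

**Objective and Gradient Oracle.** A *problem* consists of an $L$-smooth function $F$ on a Euclidean space of any finite dimension, with $F(0)-\inf F\le\Delta$, and an oracle satisfying
$$\mathbb E_\xi\, g(x;\xi)=\nabla F(x),\qquad \mathbb E_\xi\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2 .$$
All workers use the same oracle. These are the assumptions of Wang and Joshi, without their multiplicative noise term.

**Jobs and Broadcasts.** A *job* is one oracle call with a fresh sample. The $r$-th job of worker $i$ takes time $Y_{i,r}$. A worker runs one job at a time. It may stay idle, but it cannot abort a job, as is also assumed by Begunov and Tyurin (2026).

Any worker may start a *broadcast* when none is in progress, and the $r$-th broadcast takes time $D_r$. When it ends, every worker knows all launches and results that preceded its start. A broadcast does not wait for running jobs, and computation may continue during it.

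The $Y_{i,r}$ are copies of $Y$ and the $D_r$ are copies of $D$, both with values in $(0,\infty)$. All delays and samples are independent. At equal times, completions come first, then the start of a broadcast, then launches.

**Protocols.** A worker sees the clock, a shared random seed, its own jobs, and the timing and delivered contents of broadcasts. After each event it sees, it plans its next launch and next broadcast as a measurable function of this view. Protocols may know all parameters and both delay distributions. The output $\hat x$ at time $T$ may depend on every job finished by then; collecting these would take one more broadcast.

**Two Special Classes.**

- A *mini-batch protocol* bases no launch or broadcast decision on a gradient value that has not been broadcast. It may drop stragglers or act asynchronously.
- In a *lock-step protocol*, all workers have launched equally many jobs whenever a broadcast starts. This class contains synchronous SGD, PASGD and AdaComm, with any update rule and any adaptive periods. It also contains every protocol that never broadcasts.

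**Convergence Criterion.** A protocol *succeeds* if $\|\nabla F(\hat x)\|^2\le\epsilon$. Let $T^*$ be the infimum of the times at which some protocol succeeds with probability at least $1/2$ on every problem. Define $T_{\rm mb}$ and $T_{\rm ls}$ in the same way for the two special classes. We write
$$N=L\Delta/\epsilon,\qquad \kappa=1+\lfloor\sigma^2/\epsilon\rfloor .$$
The symbols $\asymp$, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

## 3 Joint Limits on Runtime and Error

### 3.1 Two Runtime Scales

Call $(\mu,d)$ *admissible for $T$* if
$$\mathbb E[Y\wedge T]\le\mu\le2\,\mathbb E[Y\wedge T],\qquad \mathbb E[D\wedge T]\le d\le2\,\mathbb E[D\wedge T],$$
where $\wedge$ denotes the minimum. If the means are finite, then $(\mathbb EY,\mathbb ED)$ is admissible for all large $T$. Let $S_\tau$ be a sum of $\tau$ independent copies of $Y$, and define
$$\hat\tau=\max\{\tau\in\mathbb Z_{\ge0}:\ \tau\mu\le m\,d\,\Pr(S_\tau\le d)\},\tag{1}$$
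$$t_k=\min\{t>0:\ k\mu\le m\,t\,\Pr(Y\le t)\}.\tag{2}$$

Both definitions express a budget. A job occupies its worker for about $\mu$ on average, even if its result is discarded, so the cluster can launch about $m/\mu$ jobs per unit time. Within this budget, $t_k$ is the time needed to collect $k$ fresh gradients. Likewise, $\hat\tau$ is the longest run of local steps that some worker can be expected to finish in one broadcast time.

### 3.2 The Minimax Trade-off

Define
$$h=\begin{cases}\kappa d/\hat\tau,&\kappa<\hat\tau,\\ d+t_\kappa,&\kappa\ge\hat\tau.\end{cases}\tag{3}$$

**Theorem 1 (Minimax Error-Runtime Trade-off).** *There are absolute constants $c,C>0$ such that the following holds in the model of Section 2. Let $N\ge C$, and let $(\mu,d)$ be admissible for $T$.*

*(a) If $T\le cNh$, then for every protocol there is a problem on which it succeeds at time $T$ with probability at most $1/5$.*

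*(b) If $T\ge CNh$, then some protocol succeeds at time $T$ with probability at least $4/5$ on every problem.*

The proof is in Appendices A and B. If the delays have finite means, it follows that $T^*\asymp Nh$ with $\mu=\mathbb EY$ and $d=\mathbb ED$, once $N$ is large enough in terms of $m$, $\kappa$ and the delay distributions.

**Special Case: Constant Delays.** If $Y\equiv y$ and $D$ is constant, then $\hat\tau=\lfloor D/y\rfloor$ and $t_\kappa=y\max\{1,\kappa/m\}$. Hence
$$h\asymp\min\{\kappa y,\ D+y+\kappa y/m\}.$$
This is the familiar choice between one worker and mini-batch SGD.

## 4 An Optimal Strategy: Racing Local Updates

Both protocols run in rounds with parameters $(w,\tau,\delta,H)$.

1. Select the first $w$ workers that were idle when the previous broadcast started. All workers are available in the first round. If there are fewer than $w$, launch nothing and call the round *skipped*.
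2. Each selected worker runs up to $\tau$ jobs back to back, launching none later than $\delta$ into the round. Only jobs finished by that deadline count.
3. Start a broadcast at time $H$ into the round. The next round begins when it ends.

In **mini-batch mode**, all jobs query the current model. The round succeeds if at least $\kappa$ jobs count, and the first $\kappa$ of them are averaged to make one SGD step.

In **race mode**, each selected worker runs local SGD from the current model. The round succeeds if some worker completes all $\tau$ steps by the deadline. Everyone then adopts the model of the lowest-indexed such worker.

An unsuccessful round leaves the model unchanged. We use mini-batch mode when $\kappa\ge\hat\tau$, and race mode with $\tau=\hat\tau$ otherwise. In two boundary cases the race needs no communication. Appendix B gives all parameters.

The race never averages models, and its winner depends only on timing. The winning steps therefore form one ordinary SGD trajectory, with no error from disagreement between workers.

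**Remark 1 (Connection to AdaComm).** By (3), the race is optimal for coarse target accuracies, and mini-batching is optimal once $\epsilon$ falls below about $\sigma^2/\hat\tau$. This agrees in direction with AdaComm, which makes fewer local updates as the error falls. The race length $\hat\tau$ itself is determined by $m$ and the delays.

## 5 Runtime Benefits of Local Updates

In this section $\mu=\mathbb EY$ and $d=\mathbb ED$ are finite. We measure the benefit of leaving both special classes by
$$\Gamma=\frac{\min\{T_{\rm mb},T_{\rm ls}\}}{T^*}.$$
The phrase *in long runs* means for all $N$ above a threshold that depends on $m$, $\kappa$ and the delay distributions.

**Theorem 2 (Speed-up for Given Delays).** *In long runs,*
$$\Gamma\asymp\max\{1,G\},\qquad\text{where}\quad G=\min\Big\{\frac{\hat\tau}{\kappa},\ \frac{\hat\tau\mu}{d}\Big\}\le m .$$

Wang and Joshi explain straggler mitigation through the variance of $Y$. The next theorem gives the largest speed-up that a given variance permits.

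**Theorem 3 (Largest Speed-up at a Given Variance).** *Fix $m$, $\kappa$ and $\rho\ge2$, and put*
$$\Phi=1+\frac\rho\kappa\log\Big(1+\frac{m\kappa}\rho\Big).$$
*If $\mathbb EY^2\le\rho(\mathbb EY)^2$, then $\Gamma=O(\Phi)$ in long runs. For some two-point distribution of $Y$ satisfying this bound, and a constant $D$, we have $\Gamma=\Omega(\Phi)$ in long runs.*

The proofs are in Appendices C and D. We note three consequences.

**Rare Long Stalls.** Taking $\rho=m\kappa$ gives $\Gamma\asymp m$. At every noise level, there are thus delays for which all mini-batch protocols, all protocols without communication, and PASGD under every adaptive period are slower than optimal by a factor of order at least $m$.

**Exponential Computation Times.** Let $Y$ be exponential with mean $1$ and let $D\equiv1$, as in Figure 5 of Wang and Joshi. Suppose $\sigma^2\le\epsilon$. Since $1/(e\,\tau!)\le\Pr(S_\tau\le1)\le1/\tau!$, definition (1) gives
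$$\hat\tau\cdot\hat\tau!\le m<e(\hat\tau+1)(\hat\tau+1)! .$$
For large $m$, therefore, $\Gamma\asymp\hat\tau\asymp\log m/\log\log m$ in long runs.

**Noisy Gradients.** We have $\Phi\le2+(\rho/\kappa)\log m$. Once $\kappa\ge\rho\log m$, one of the two special classes is optimal up to a constant in long runs.

## 6 Concluding Remarks

Under i.i.d. delays, the best worst-case error-runtime trade-off is governed by the two quantities $\hat\tau$ and $t_\kappa$. Periodic averaging smooths out computation times, which at best brings the time per step down to $\mathbb E[Y]$. Selecting among local runs can bring it down to order $\mathbb E[Y]/m$.

We do not treat heterogeneous data, correlated slowdowns, or convex objectives. We also do not treat abortable jobs, for which a single worker can escape a long stall by restarting (Maranjyan et al., 2025). Whether the optimum can be reached without knowing the delay distributions remains open.

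## A Proof of Theorem 1(a): The Lower Bound

We build a chain of $n\asymp N$ links, each of which takes $k\asymp\kappa$ jobs to cross. We then bound the number of links that any schedule can cross. Throughout this appendix, a broadcast delivers its contents at its *start*, which only helps the protocol.

### A.1 The Hard Problem

Fix integers $n,k\ge1$. Put $q=8k-7$, and let $b$ be a multiple of $q$. A point $x\in\mathbb R^{nb}$ has $n$ blocks of $b$ coordinates, and each block is split into $q$ equal groups. Given signs $s_{j,l}\in\{\pm1\}$, set $u_0\equiv1$ and
$$u_j(x)=\frac1b\sum_{l=1}^b s_{j,l}\tanh(\sqrt b\,x_{j,l}),\qquad1\le j\le n .$$
Let $u_{j,a}$ be the corresponding average over group $a$ alone. Direct differentiation gives
$$|u_j|,\,|u_{j,a}|\le1,\qquad\|\nabla u_j\|\le1,\qquad\|\nabla^2u_j\|\le1,\qquad\|\nabla u_{j,a}\|^2\le q .$$

Let $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. In between, let $\Psi(u)=6v^5-15v^4+10v^3$ with $v=4u-1$. Then $\Psi$ is $C^2$, with $0\le\Psi'\le8$ and $|\Psi''|\le100$. Define
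$$f(x)=\frac{\|x\|^2}{10}-\sum_{j=1}^n\Psi(u_{j-1})(1+u_j),$$
$$f_{J,a}(x)=\frac{\|x\|^2}{10}-\sum_{j<J}\Psi(u_{j-1})(1+u_j)-\Psi(u_{J-1})(1+u_{J,a}).$$
At $x$, the oracle draws a uniform group $a$ and returns $\nabla f_{J,a}(x)$, where
$$J=1+\max\{0\le j<n:\ u_j(x)>1/4\}.\tag{4}$$

**Lemma 1.** *For all signs, $f$ is $500$-smooth and $f(0)-\inf f\le2n$. The oracle is unbiased, with variance at most $73(k-1)$. If $u_n(x)\le1/4$, then $\|\nabla f(x)\|^2>1/175$.*

*Proof.* Each summand of $f$ has Hessian norm at most $200+16+16+1=233$. Summands whose indices have the same parity involve disjoint blocks. Hence $\|\nabla^2f\|\le466+1/5$. Also $f(0)=-1$ and $f\ge-2n$.

By (4), summands with $j>J$ have zero gradient at $x$. Since $u_J$ is the average of the $u_{J,a}$, the oracle is unbiased. It is exact if $k=1$. Otherwise its error is
$$-\Psi'(u_{J-1})(u_{J,a}-u_J)\nabla u_{J-1}-\Psi(u_{J-1})(\nabla u_{J,a}-\nabla u_J).$$
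The two terms are orthogonal, so the variance is at most $64+q\le73(k-1)$.

Finally, suppose $u_n(x)\le1/4$, and let $j$ be the first index with $u_j(x)<1/2$. Write $z_l=s_{j,l}\sqrt b\,x_{j,l}$. Since $\Psi(u_{j-1})=1$,
$$\frac{\partial f}{\partial x_{j,l}}=-\frac{s_{j,l}}{\sqrt b}\Big(A\operatorname{sech}^2z_l-\frac{z_l}5\Big),$$
where $A=1+\Psi'(u_j)(1+u_{j+1})\ge1$ if $j<n$, and $A=1$ if $j=n$. The bracket is at least $1/5$ whenever $z_l\le1$, because $\operatorname{sech}^21>2/5$.

Let $\beta$ be the fraction of indices $l$ with $z_l\le1$. As $\tanh1>3/4$, we have $1/2>u_j\ge\frac34(1-\beta)-\beta$, so $\beta>1/7$. Thus $\|\nabla f\|^2\ge\beta/25>1/175$. ∎

### A.2 From Optimization to Scheduling

A finished job is *usable* at a launch by worker $i$ if it has been broadcast or was run by $i$. When we bound $T_{\rm mb}$, only broadcast jobs count as usable. We treat the output as one further launch, at which all finished jobs are usable.

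The *level* of a launch, and of its job, is the least $\ell\ge1$ such that fewer than $k$ usable jobs have level at least $\ell$. Let $\Lambda$ be the level of the output.

If a job is usable at a launch, then so is every job that was usable when that job was launched. This gives the following property.

> (P) At a launch of level $\ell$, every usable job has level at most $\ell$, and at most $k-1$ of them have level $\ell$.

**Lemma 2.** *Let the signs be independent and uniform, and let $b$ be large enough in terms of $n$, $m$, $T$ and the delay distributions. Then every protocol satisfies*
$$\Pr\big(\Lambda\le n\text{ and }u_n(\hat x)>1/4\big)\le1/10 .$$

*Proof.* Consider an *ideal run* with the same random inputs, in which a job of level $\ell$ is answered with the maximum in (4) restricted to $j<\min\{\ell,n\}$. That reply is computed from the signs in blocks below $\ell$ and in at most one group of block $\ell$.

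Call a launch of level $\ell$ at $x$ *bad* if $u_j(x)>1/4$ for some $\ell\le j\le n$. If the ideal run has no bad launch, it coincides with the real run, by induction over events. The event in the lemma then fails. So it suffices to bound the probability of a bad launch in the ideal run.

Fix $i$, $r$ and $e\ge0$. Consider the event that job $r$ of worker $i$ is launched after exactly $e$ broadcasts have started, and is bad. Simulate the ideal run in time order. Compute a reply only when it becomes usable to some worker, and draw a sign only when a reply needs it. From the start of broadcast $e$, or from time $0$ if $e=0$, freeze all workers other than $i$. Stop if $i$ starts another broadcast.

Until broadcast $e+1$ of the ideal run, worker $i$ has the same view in that run and in the simulation. So if the launch in question occurs in the ideal run, it occurs in the simulation at the same point $x$ and level $\ell$.

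At that moment, every reply computed by the simulation belongs to a usable job. By (P), at most a fraction $(k-1)/q\le1/8$ of the signs has been drawn in each block $j\ge\ell$. Given the simulated history, $x$ and $\ell$ are fixed, and the remaining signs are independent and uniform. For $u_j(x)>1/4$, those signs must contribute more than $1/8$. By Hoeffding's inequality this has probability at most $\exp(-b/128)$. The event therefore has probability at most $n\exp(-b/128)$. The same bound holds for the output, by simulating the whole ideal run.

Choose $M$ so that, with probability at least $19/20$, the sum $D_1+\dots+D_M$ and all the sums $Y_{i,1}+\dots+Y_{i,M}$ exceed $T$. On this event only $r,e\le M$ occur. Now take $b$ so large that
$$\big(mM(M+1)+1\big)\,n\exp(-b/128)\le1/20 .$$
A union bound finishes the proof. ∎

We now rescale. Put $\gamma=\sqrt{175\epsilon}$ and
$$F(x)=\frac{500\gamma^2}{L}f\Big(\frac{Lx}{500\gamma}\Big),\qquad n=\Big\lfloor\frac N{175000}\Big\rfloor,\qquad k=1+\Big\lfloor\frac{\sigma^2}{12775\,\epsilon}\Big\rfloor,$$
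with the oracle scaled accordingly. By Lemma 1 this is a valid problem, and success requires $u_n>1/4$ at the rescaled output. Also $n\asymp N$ for $N\ge C$, and $k\le\kappa\le12775k$. Lemma 2 and Markov's inequality give, for random signs,
$$\Pr(\text{success})\le\frac1{10}+\frac{\mathbb E[\Lambda-1]}n .\tag{5}$$

### A.3 Runtime Analysis of an Arbitrary Protocol

Let $n_i$ be the number of jobs that worker $i$ launches by time $T$, and let $B$ be the number of broadcasts started by then. The event $\{n_i\ge r\}$ is independent of $(Y_{i,r},Y_{i,r+1},\dots)$. Moreover $\sum_{r\le n_i}(Y_{i,r}\wedge T)\le2T$. Taking expectations, and arguing in the same way for broadcasts, gives
$$\mathbb E\,n_i\le4T/\mu,\qquad\mathbb E\,B\le4T/d .\tag{6}$$

**Lemma 3.** *Every protocol satisfies $\mathbb E[\Lambda-1]\le5T/t_k$.*

*Proof.* Put $\theta_0=0$. For $1\le j<\Lambda$, let $\theta_j\le T$ be the time of the $k$-th completion of a job of level at least $j$. No such job is launched before $\theta_{j-1}$. Hence at least $k$ jobs are launched in $[\theta_{j-1},\theta_j)$ and finish by $\theta_j$.

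Fix $t<t_k$. At most $T/t$ of these disjoint intervals are longer than $t$. Each of the others contains $k$ launches of jobs lasting at most $t$. By (6) and (2), the expected number of such launches is at most
$$\frac{4mT}\mu\Pr(Y\le t)\le\frac{4kT}t .$$
So $\mathbb E[\Lambda-1]\le5T/t$. Let $t\uparrow t_k$. ∎

**Lemma 4.** *Partition $[0,T]$ into $W$ intervals, called windows, each containing its left endpoint, so that every broadcast starts at a left endpoint. Let $V_I$ be the largest number of jobs launched by one worker in window $I$. Then*
$$\Lambda-1\le W+\frac1k\sum_IV_I .$$
*If only broadcast jobs are usable, then $\Lambda-1\le W$.*

*Proof.* Let $\lambda$ be the highest level launched before window $I$, or $0$ if there is none. At a launch in $I$, a usable job either has level at most $\lambda$ or was launched in $I$ by the same worker.

We claim that a worker's $r$-th launch in $I$ has level at most $\lambda+\lceil r/k\rceil$. By induction, fewer than $k$ of its earlier launches in $I$ reach that level, which proves the claim. So the highest level rises by at most $\lceil V_I/k\rceil$ in $I$. It rises by at most $1$ if only broadcast jobs are usable. Finally, $\Lambda$ exceeds the highest job level by at most $1$. ∎

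**Lemma 5.** *Every protocol satisfies*
$$\mathbb E[\Lambda-1]\le\frac{18T}d+\frac{11\hat\tau T}{kd}.$$

*Proof.* Cut $[0,T]$ at the starts of broadcasts and at the multiples of $d$. Then $W\le1+B+T/d$. Since $d\le2T$, (6) gives $\mathbb EW\le7T/d$.

Put $\nu=\hat\tau+1$. Call job $(i,r)$ *lucky* if it is launched by time $T$ and
$$Y_{i,r}+\dots+Y_{i,r+\nu-1}\le d .$$
The maximality in (1) gives $\Pr(S_\nu\le d)<\nu\mu/(md)$. By (6) and the independence noted before it, the expected number of lucky jobs is at most $4\nu T/d$.

A job is lucky if its worker makes $\nu$ further launches in the same window. So $V_I$ is at most $\nu$ plus the number of lucky jobs launched in $I$. Therefore $\mathbb E\sum_IV_I\le11\nu T/d$, and Lemma 4 gives the result. ∎

### A.4 Completing the Proof

If $\kappa<\hat\tau$, Lemma 5 and $k\asymp\kappa$ give $\mathbb E[\Lambda-1]=O(T/h)$.

If $\kappa\ge\hat\tau$, Lemma 5 gives $\mathbb E[\Lambda-1]=O(T/d)$. Definition (2) implies $t_\kappa\le(\kappa/k)t_k$, so Lemma 3 gives $\mathbb E[\Lambda-1]=O(T/t_\kappa)$. Together these again give $O(T/h)$.

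For $T\le cNh$ with $c$ small, the right side of (5) is at most $1/5$. Some fixed choice of signs therefore has success probability at most $1/5$. ∎

## B Proof of Theorem 1(b): The Upper Bound

### B.1 Error Analysis

We use the standard SGD bound (Ghadimi and Lan, 2013). With batch size $b$ and learning rate $\eta\le1/L$, SGD started at $x_1=0$ satisfies
$$\frac1K\sum_{j=1}^K\mathbb E\|\nabla F(x_j)\|^2\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}b .$$
For $b\in\{1,\kappa\}$, take $\eta=b/(20\kappa L)$ and $K=\lceil800N\kappa/b\rceil$. The right side is then at most $\epsilon/10$. So a uniformly chosen iterate among the first $K$ succeeds with probability at least $9/10$.

In our protocols, the delays alone determine which jobs are used. Conditionally on the delays, the accepted steps are exactly this SGD process. It therefore suffices to complete $K$ steps by time $T$ with probability at least $9/10$.

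### B.2 Runtime Analysis of the Rounds

**Lemma 6.** *Suppose that*
$$w\le\lceil m/2\rceil,\qquad H\ge\max\{2\delta,\ d,\ 400w\tau\mu/m\},\qquad T\ge100H .$$
*Suppose also that each round that is not skipped fails with conditional probability at most $1/50$. Then, with probability at least $9/10$, at least $T/(400H)$ rounds succeed and end by time $T$.*

*Proof.* Consider the first $R=\lfloor T/(100H)\rfloor\ge T/(200H)$ rounds. Suppose a job of duration $Y$ is running at the starts of $j\ge1$ of their broadcasts. Then $Y\ge(j-\frac12)H$ and $jH\le T$, so $j\le2(Y\wedge T)/H$.

At most $Rw\tau$ jobs are launched, and a job's duration is independent of the decision to launch it. Summed over the $R$ broadcasts, the expected number of busy workers is thus at most $2Rw\tau\mu/H\le Rm/200$. A skipped round requires at least $m/2$ busy workers at the preceding broadcast. So at most $R/100$ rounds are skipped in expectation.

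The expected number of skipped or failed rounds is at most $0.03R$. It exceeds $R/2$ with probability at most $0.06$. The $R$ broadcasts take more than $T/2$ with probability at most $2Rd/T\le0.02$, by Markov's inequality applied to $\sum_r(D_r\wedge T)$. The rest of the rounds takes $RH\le T/100$. ∎

### B.3 Mini-batch Mode

We show that $T\ge CN(d+t_\kappa)$ suffices, whatever the value of $\hat\tau$. Write $t=t_\kappa$ and $p=\Pr(Y\le t)\ge\kappa\mu/(mt)$. Put $H=d+9600t$.

*Case $t\le\mu/20$.* Take $\tau=1$, $\delta=t$ and $w=\lceil10\kappa/p\rceil$. Then $w\le\lceil m/2\rceil$ and $w\tau\mu/m\le11t$. The number of jobs that count is binomial with mean at least $10\kappa$. By the Chernoff bound, it is below $\kappa$ with probability at most $e^{-4}<1/50$.

*Case $t>\mu/20$.* Take $w=\lceil m/2\rceil$, $\tau=\lceil2\kappa/w\rceil$ and $\delta=2400t$. Then
$$w\tau\mu/m\le\tau\mu\le4\kappa\mu/m+\mu\le24t .$$
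Since $\delta<T$, Markov's inequality for the truncated times shows that a worker misses the deadline with probability at most $\tau\mu/\delta\le1/100$. So more than half of the selected workers miss it with probability at most $1/50$. Otherwise at least $w\tau/2\ge\kappa$ jobs count.

In both cases Lemma 6 applies, and for large $C$ it gives the required $\lceil800N\rceil$ steps.

### B.4 Race Mode

Let $K=\lceil800N\kappa\rceil$. Markov's inequality for the truncated times gives
$$\Pr(S_K>T/2)\le2K\mu/T .\tag{7}$$
So a single worker suffices whenever $T\ge20K\mu$.

Now let $\kappa<\hat\tau$ and $T\ge CN\kappa d/\hat\tau$. If $\hat\tau\mu<8d$, then $T\ge CN\kappa\mu/8$, and (7) finishes the proof. Otherwise,
$$p:=\Pr(S_{\hat\tau}\le d)\ge\frac{\hat\tau\mu}{md}\ge\frac8m .$$
Take $\tau=\hat\tau$, $\delta=d$, $w=\lceil4/p\rceil$ and $H=2000d$. Then $w\le\lceil m/2\rceil$ and $w\tau\mu/m\le5d$. A round that is not skipped fails with probability $(1-p)^w\le e^{-4}<1/50$.

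*Case $T\ge100H$.* Lemma 6 gives $\hat\tau T/(400H)\ge K$ steps, for large $C$.

*Case $T<100H$.* Here $\hat\tau\ge CN\kappa d/T\ge2K$, for large $C$. If $S_{\hat\tau}\le d$, then one of the first two stretches of $K$ jobs takes at most $d/2\le T$. Hence $\Pr(S_K\le T)\ge p/2\ge4/m$. Let all $m$ workers run SGD separately. With probability at least $1-e^{-4}$, one of them completes $K$ steps by time $T$, and we use the run of the lowest-indexed such worker. ∎

## C Proof of Theorem 2: Speed-up for Given Delays

Definition (1) gives $G\le m$, and clearly $\Gamma\ge1$. In long runs, the means are admissible for all horizons used below.

If $\kappa\ge\hat\tau$, then $G\le1$. Mini-batch mode is optimal up to a constant, so $\Gamma\asymp1$.

Now let $\kappa<\hat\tau$. Then $\kappa\mu\le md\Pr(Y\le d)$ by (1), so $t_\kappa\le d$. Section B.3 gives $T_{\rm mb}=O(Nd)$, and (7) gives $T_{\rm ls}=O(N\kappa\mu)$.

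For the lower bounds, apply Lemma 4 with windows cut only at the starts of broadcasts. Then $\mathbb EW\le1+\mathbb EB\le6T/d$. A mini-batch protocol has $\mathbb E[\Lambda-1]\le6T/d$, so (5) gives $T_{\rm mb}=\Omega(Nd)$.

In a lock-step protocol, all workers launch equally many jobs in every window except the last. Hence $\sum_IV_I=\max_in_i$. Each $n_i$ is at most one plus the renewal count of $(Y_{i,r})_r$ at time $T$. Divided by $T$, these counts converge to $1/\mu$ in $L^1$, by the strong law and the elementary renewal theorem. For large $T$ we therefore have $\mathbb E\max_in_i\le2T/\mu$, uniformly over protocols, and
$$\mathbb E[\Lambda-1]\le\frac{6T}d+\frac{2T}{k\mu}.$$
By (5), $T_{\rm ls}=\Omega(N\min\{d,\kappa\mu\})$.

We conclude that $\min\{T_{\rm mb},T_{\rm ls}\}\asymp N\min\{d,\kappa\mu\}$. Dividing by $T^*\asymp N\kappa d/\hat\tau$ gives $\Gamma\asymp G$. Since $\Gamma\ge1$, this proves the theorem. ∎

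## D Proof of Theorem 3: Largest Speed-up at a Given Variance

**Upper Bound.** By Theorem 2 we may assume $G\ge2$, so that $d\le\hat\tau\mu/2$. For $\lambda\ge0$,
$$\mathbb E\,e^{-\lambda Y}\le\exp(-\lambda\mu+\lambda^2\rho\mu^2/2).$$
Taking $\lambda=1/(2\rho\mu)$ gives $\Pr(S_\tau\le\tau\mu/2)\le e^{-\tau/(8\rho)}$. By (1) and $\hat\tau\ge G\kappa$,
$$G\le\hat\tau\mu/d\le m\Pr(S_{\hat\tau}\le d)\le m\,e^{-G\kappa/(8\rho)} .$$
With $x=G\kappa/(8\rho)$, this yields $e^x-1\le xe^x\le m\kappa/(8\rho)$. Hence $G\le8(\rho/\kappa)\log(1+m\kappa/\rho)$.

**Matching Example.** Let $D\equiv2\kappa$, and let
$$Y=\begin{cases}1/m&\text{with probability }1-1/\rho,\\ 1/m+\rho&\text{with probability }1/\rho.\end{cases}$$
Then $\mu=1+1/m\in(1,2]$ and $\mathbb EY^2=\rho+2/m+1/m^2\le\rho\mu^2$. Put
$$\tau=\Big\lfloor\frac\rho3\log\Big(1+\frac{m\kappa}\rho\Big)\Big\rfloor\le\frac{m\kappa}3 .$$
A run of $\tau$ short jobs takes at most $d$. Since $\rho\ge2$,
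$$\Pr(S_\tau\le d)\ge(1-1/\rho)^\tau\ge e^{-2\tau/\rho}.$$
The inequality $xe^{2x}\le e^{3x}-1$ for $x\ge0$, applied at $x=\tau/\rho$, gives $\tau e^{2\tau/\rho}\le m\kappa$. Therefore
$$\tau\mu\le2\tau\le2m\kappa\,e^{-2\tau/\rho}\le md\Pr(S_\tau\le d),$$
so $\hat\tau\ge\tau$. It follows that $G\ge\tau/(2\kappa)$, and thus $\max\{1,G\}=\Omega(\Phi)$. Theorem 2 completes the proof. ∎
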